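\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dr}{\mathtt{d}}

\begin{document}
\title{The McKean stochastic game with finite maturity for a L\'evy process: how the point opens into an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the McKean stochastic game (cancellable put) with finite maturity, driven by a L\'evy process which may jump in both directions. We assume that the discount rate is positive, that the discounted stock price is a supermartingale, that the process is neither decreasing nor a subordinator plus a drift, and that the penalty is below the at-the-money price of the perpetual American put. The stopping region of the minimiser then appears at the strike at a critical maturity and grows continuously as an interval. Our main result is the exact rate of opening for processes attracted at small times to a stable process of index $\alpha\in(1,2)$. The length of the interval is regularly varying with exponent $1/(\alpha(2-\alpha))$ and, if the stable limit has two-sided jumps, the strike asymptotically divides it at a quantile of a beta distribution. For every process of unbounded variation, an endpoint waits at the strike for a positive time if and only if the process can creep to the strike from that side. For processes of Cauchy type both endpoints move linearly. For bounded variation, apart from two borderline cases, each endpoint either waits or has an explicit initial speed, and creeping is no longer the criterion.
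\end{abstract}

\noindent{\footnotesize Keywords: Stochastic games, game options, L\'evy processes, free boundary, creeping, regular variation}

\noindent{\footnotesize Mathematics Subject Classification (2020): 60G40, 60G51, 91A15, 35R35}

\section{Introduction}

The starting point of this paper is the work of Baurdoux and van Schaik \cite{BvS} (henceforth BvS) on the perpetual McKean game for a spectrally negative L\'evy process. They found that the stopping region of the minimiser can change from a point to an interval when the penalty is lowered. We consider finite maturities and jumps of both signs. The change then takes place during the life of a single contract, and we ask when and how fast it happens.

The setting is as follows. Let $X$ be a L\'evy process in its augmented natural filtration, with law $\PP_x$ when started from $x$, and put $\PP=\PP_0$. It has Gaussian coefficient $\sigma_X$, L\'evy measure $\Pi$, generator $L$ and characteristic exponent $\Psi$, so that $\E[e^{i\xi X_t}]=e^{-t\Psi(\xi)}$. With $q$ the discount rate, our standing assumptions are
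\begin{gather}
q>0\quad\text{and}\quad \psi(1):=\log\E[e^{X_1}]\le q,\label{ass1}\\
-X\text{ is not a subordinator, and $X$ has negative jumps or unbounded variation.}\label{ass2}
\end{gather}
The second half of (\ref{ass2}) only excludes a subordinator plus a linear drift. It ensures that $X_t$ is unbounded below for $t>0$ \cite[Theorem 24.7]{Sato}.

By scaling we take the strike to be $1$, so that it corresponds to $x=0$, and we write $g(x)=(1-e^x)^+$. The maximiser exercises at a stopping time $\tau$. The minimiser may cancel at a stopping time $\sigma$, for a penalty $\delta>0$. The expected payment is
\[
M_x(\tau,\sigma)=\E_x\big[e^{-q(\tau\wedge\sigma)}\big(g(X_{\tau\wedge\sigma})+\delta\one_{\{\sigma<\tau\}}\big)\big].
\]
Throughout, $t$ is the \emph{time to maturity}. The values of the game and of the American put are
\[
V(t,x)=\sup_{\tau\le t}\inf_\sigma M_x(\tau,\sigma)\quad\text{and}\quad U(t,x)=\sup_{\tau\le t}M_x(\tau,\infty).
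\]
If $\delta\ge\bar\delta:=\lim_{t\to\infty}U(t,0)$, the right to cancel is worthless. \emph{We always assume $\delta<\bar\delta$.}

Game options are due to Kifer \cite{Kifer}. In the Black--Scholes model the put was solved by Kyprianou \cite{K04} for $t=\infty$ and by K\"uhn and Kyprianou \cite{KK} for $t<\infty$. There the minimiser stops only at the strike, and only while enough time remains. De Angelis \cite{DeA} studies such `stopping spikes' for diffusions. The results with jumps in Baurdoux and Kyprianou \cite{BK} and in BvS are perpetual and rest on scale functions. The verification theorem of Aspirot, Mordecki and Sosa \cite{AMS} allows two-sided jumps, but concerns perpetual games whose stopping regions are half-lines. To our knowledge the minimiser's region has not been described for a finite maturity in the presence of jumps. The closest asymptotic results are those of Lamberton and Mikou \cite{LM13} on the exercise boundary of the American put near expiry. The regularity theory of the parabolic fractional obstacle problem in \cite{BFR} assumes a smooth obstacle, whereas the effects below come from its corner.

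We first show that the minimiser's region is empty for $t<t_*$, where $U(t_*,0)=\delta$, and is an interval $[y_-(t),y_+(t)]$ for $t\ge t_*$. This interval grows continuously from the point $\{0\}$ (Theorem \ref{structure}). Write
\[
\ell(s)=y_+(t_*+s)-y_-(t_*+s).
\]
Under the standing assumptions we then obtain the following.
\begin{itemize}
\item Suppose $X$ is attracted at small times to a stable process of index $\alpha\in(1,2)$ and positivity parameter $\rho$. Our main result, Theorem \ref{main}, gives the exact asymptotics of $\ell$. For instance, if $|\Psi(\xi)|\sim c|\xi|^\alpha$, then
\[
\ell(s)\sim\text{const}\cdot s^{1/(\alpha(2-\alpha))},\qquad s\downarrow0,
\]
with a constant which is explicit in terms of $\Theta=\partial_tU(t_*,0)$ and $\Delta=-\partial_xU(t_*,0)$. If the stable limit has two-sided jumps, the fraction of the interval lying below the strike tends to the $\Delta$-quantile of the beta distribution with parameters $1-\alpha\rho$ and $1-\alpha(1-\rho)$. In particular the minimiser also cancels in the money.
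\item For every $X$ of unbounded variation, $y_+$ remains at the strike for a positive time if and only if $X$ creeps downwards, and $y_-$ does so if and only if $X$ creeps upwards (Theorem \ref{waiting}).
\item If $X_r/r$ has a Cauchy limit as $r\downarrow0$, both endpoints leave the strike at positive finite speeds (Theorem \ref{cauchy}). For bounded variation we decide which endpoints wait and compute the speeds of the others, except in two borderline cases (Theorem \ref{bv}).
\end{itemize}
We do not determine how fast an endpoint moves at the end of a positive waiting time. For processes of unbounded variation outside the stable and Cauchy classes, our only estimate of the rate is $\ell(s)=O(s)$.

The two subsections below collect tools from fluctuation theory and earlier results on the game. Section \ref{sec2} describes the stopping regions, Section \ref{sec3} treats waiting times, and Sections \ref{sec4} and \ref{sec5} treat rates. Section \ref{sec6} specialises to tempered stable processes. The letter $C$ denotes a finite constant which may change from line to line.

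\subsection{Ladder processes}

Put $\cA=\partial_t+q-L$. The adjoint of $\cA$ maps test functions into $L^1(\R^2)$, so $\cA f$ is a distribution for every bounded measurable $f$. Since $\cA$ commutes with mollification, Dynkin's formula allows us to pass between the sign of $\cA f$ on an open set and mean value inequalities for $e^{-qr}f(t-r,X_r)$ in that set, when $f$ is bounded and continuous. This is the approach of \cite{LM08,LM13}.

Suppose for the rest of this subsection that $X$ has unbounded variation. We recall some facts from \cite[Chapter VI]{Bertoin} and \cite[Chapters 6 and 7]{K06}. The origin is regular for both half-lines. The ascending ($+$) and descending ($-$) ladder processes are possibly killed bivariate subordinators, with strictly increasing coordinates and no drift in the time coordinate. Their Laplace exponents
\[
\kappa_\pm(u,\lambda)=\kappa_\pm(0,0)+d_\pm\lambda+\int(1-e^{-ur-\lambda z})\Lambda_\pm(dr,dz)
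\]
can be normalised so that
\[
u+\Psi(\xi)=\kappa_+(u,-i\xi)\,\kappa_-(u,i\xi),\qquad \operatorname{Re}u>0.
\]
The process creeps upwards, that is, passes a level continuously with positive probability, if and only if $d_+>0$. It creeps downwards if and only if $d_->0$. Letting $\xi\to\infty$ gives $\sigma_X^2=2d_+d_-$. When $\sigma_X=0$, creeping is decided by Vigon's integral test on $\Pi$ \cite{Vigon}.

Let $R_\pm(dr,dz)$ be $e^{-qr}$ times the potential measure of the corresponding ladder process. This finite measure charges every neighbourhood of the origin, but neither axis. Define
\begin{align*}
\cR_\pm f(t,x)&=\int f(t-r,x\pm z)R_\pm(dr,dz),\\
\cB_\pm f(t,x)&=\kappa_\pm(q,0)f(t,x)+\int e^{-qr}\big(f(t,x)-f(t-r,x\pm z)\big)\Lambda_\pm(dr,dz).
\end{align*}
For bounded measurable $f$ we have, as distributions,
\begin{equation}\label{WH}
d_-\partial_xf+\cB_-f=\cR_+\cA f,\qquad -d_+\partial_xf+\cB_+f=\cR_-\cA f.
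\end{equation}
Indeed, the adjoints of the two sides send a test function to integrable functions which, by the factorisation, have the same Fourier transform. The use of Wiener--Hopf factors as operators in option pricing is familiar from Boyarchenko and Levendorski\u{\i} \cite{BL}.

\subsection{Earlier results on the game}

For the perpetual game the following is known. We use it only for comparison.

\begin{theorem}[\cite{BK,BvS}]\label{perpetual}
Let $t=\infty$ and $\psi(1)\ge0$. Let $X$ be spectrally negative, with $\Pi$ atomless in the case of bounded variation. The minimiser's region is an interval $[0,y^*]$. If $\sigma_X=0$, then $y^*>0$. If $\sigma_X>0$ and $\Pi\ne0$, there is $\delta_0\in(0,\bar\delta)$ such that $y^*>0$ exactly when $\delta<\delta_0$.
\end{theorem}

We do need the existence of a saddle point. In $[0,\infty)\times\R$ put $\cE=\{V=g\}$ and $\cC=\{V=g+\delta\}$. Let $\tau^*$ and $\sigma^*$ be the entry times of $(t-r,X_r)_{0\le r\le t}$ into these sets, with $\inf\emptyset=\infty$.

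\begin{theorem}[Ekstr\"om and Peskir {\cite[Theorem 2.1]{EP}}]\label{saddle}
For all stopping times $\tau\le t$ and $\sigma$,
\[
M_x(\tau,\sigma^*)\le V(t,x)\le M_x(\tau^*,\sigma).
\]
\end{theorem}

The theorem in \cite{EP} asks for payoffs which agree at maturity. To meet this requirement, apply it with the continuous upper payoff $\min\{g(x)+\delta,U(t,x)+t\}$. The resulting value is at most $U$, so for $t>0$ it touches this payoff only where the latter equals $g+\delta$. The saddle point obtained is therefore one for our game too.

Let one player in Theorem \ref{saddle} wait until a stopping time $T\le t$ and act optimally afterwards. The strong Markov property gives
\begin{equation}\label{mean}
\begin{aligned}
V(t,x)&\le\E_x[e^{-qT}V(t-T,X_T)]\quad\text{if }T\le\tau^*,\\
V(t,x)&\ge\E_x[e^{-qT}V(t-T,X_T)]\quad\text{if }T\le\sigma^*.
\end{aligned}
\end{equation}

\begin{remark}
Here is an informal explanation of the exponent. At maturity $t_*+s$ the minimiser must remove an excess value $U(t_*+s,0)-\delta\approx\Theta s$ at the strike. On the scale $s^{1/\alpha}$ of the process the interval looks like a point, and a point sink needs strength of order $s^{1/\alpha}$ to achieve this. On the scale of the interval itself the problem looks stationary, and a corner in contact over a length $\ell$ supplies strength of order $\ell^{2-\alpha}$. Equating the two gives the result. Lemmas \ref{inner} and \ref{outer} make these two steps rigorous.
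\end{remark}

\section{The stopping regions}\label{sec2}

Put $h(x)=1-g(x)=1\wedge e^x$ and $H_r=e^{-qr}h(X_r)$. By (\ref{ass1}), $H$ is a supermartingale. The measure $\gamma=(q-L)h$ has an atom of mass $\sigma_X^2/2$ at $0$, and otherwise has the locally integrable density
\begin{equation}\label{gamma}
\gamma(x)=\begin{cases}(q-\psi(1))e^x+\int(e^{x+z}-1)^+\Pi(dz),&x<0,\\ q+\int(1-e^{x+z})^+\Pi(dz),&x>0.\end{cases}
\end{equation}
The jump part of $L$ contributes no atom, because $h''$ is a finite measure. We also write $\tilde V(t,x)=V(t,x)-1+e^x$.

We begin with some a priori bounds. Part (iii) is an inequality of Lewy--Stampacchia type; for the American put, compare \cite[Proposition 3.1]{LM13}.

\begin{lemma}\label{apriori}
The following hold for $V$, and likewise for $U$.
\begin{itemize}
\item[(i)] $V$ is non-decreasing in $t$, and non-increasing and $1$-Lipschitz in $x$. Moreover $\tilde V$ is non-decreasing in $x$.
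\item[(ii)] For $0\le t<t'$ we have $V(t',x)-V(t,x)\le C(t'-t)(1+1/\sqrt{t'})$.
\item[(iii)] On $(0,\infty)\times\R$ we have $-dt\,\gamma(dx)\le\cA V\le q\,dt\,dx$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad (i). Increasing $t$ enlarges the maximiser's choice. Fix $\tau$ and $\sigma$ as functions of the increments of $X$. Raising the starting point from $x$ to $x'$ lowers the expected payment by at most $x'-x$, and by (\ref{ass1}) also by at most $e^{x'}-e^x$.

Ad (ii). Let $\sigma^*$ correspond to $(t,x)$, and let $\tau\le t'$. As $e^{-qr}g(X_r)=e^{-qr}-H_r$,
\[
M_x(\tau,\sigma^*)-M_x(\tau\wedge t,\sigma^*)\le\E_x[H_t-H_{\tau\vee t};\sigma^*=\infty]\le\E_x[H_t-H_{t'}].
\]
It remains to estimate $\E_x[h(X_t)-h(X_{t'})]$. Split $X$ into a martingale $Y$ with bounded jumps and an independent compound Poisson process with drift. The increment of the latter contributes at most $C(t'-t)$. Next, $h(y)+y^-$ has a Lipschitz derivative, so the increment of $Y$ changes its expectation by at most $C(t'-t)$. Finally, $\E[Y_t\mid Y_{t'}]=(t/t')Y_{t'}$, and Jensen's inequality gives, for every $y$,
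\[
0\le\E[(y+Y_{t'})^-]-\E[(y+Y_t)^-]\le(1-t/t')\E|Y_{t'}|\le C(t'-t)/\sqrt{t'}.
\]

Ad (iii). Let $D_r=e^{-qr}V(t-r,X_r)$ for $r<t$. By (\ref{mean}) and $g\le V\le g+\delta$,
\begin{align*}
\E_x[D_r]-V(t,x)&\ge\E_x[D_r-D_{\tau^*\wedge r}]\ge\E_x[H_{\tau^*\wedge r}-H_r]-qr\ge-qr,\\
\E_x[D_r]-V(t,x)&\le\E_x[D_r-D_{\sigma^*\wedge r}]\le\E_x[H_{\sigma^*\wedge r}-H_r]\le\E_x[H_0-H_r].
\end{align*}
Divide by $r$ and let $r\downarrow0$ in the sense of distributions. For $U$, take $\sigma=\sigma^*=\infty$ throughout.
\end{proof}

From now on $U=V=0$ for $t<0$. For $t>0$, (\ref{mean}) shows that $\cA V\le0$ off $\cE$ and $\cA V\ge0$ off $\cC$. Hence, on $\R^2$,
\begin{equation}\label{riesz}
\cA V=\nu_0+\nu-\mu.
\end{equation}
Here $\nu_0$ is the measure $g(x)dx$ on the line $t=0$, the function $\nu$ satisfies $0\le\nu\le q\one_{\cE}$, and $\mu$ is a measure carried by $\cC$ with $0\le\mu\le dt\,\gamma(dx)$. We also note that if $\tilde V(t,\cdot)$ equals a constant $c$ on an open interval, then on that interval
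\begin{equation}\label{flat}
(L-q)V(t,x)=(q-\psi(1))e^x-q(1+c)+\int\big(\tilde V(t,x+z)-c\big)\Pi(dz).
\end{equation}
Each term on the right is non-decreasing in $x$.

\begin{theorem}\label{structure}
There is a unique $t_*\in(0,\infty)$ with $U(t_*,0)=\delta$, and $V=U$ for $t\le t_*$. Furthermore,
\[
\cE\cap\{t>0\}=\{t>0,\ x\le x^*(t)\},\qquad \cC=\{t\ge t_*,\ y_-(t)\le x\le y_+(t)\}.
\]
Here $x^*$ is finite, negative and non-increasing. The functions $y_+$ and $-y_-$ are finite, continuous and non-decreasing, and vanish at $t_*$. As $s\downarrow0$ we have $\ell(s)=O(s)$.
\end{theorem}

\begin{proof}
By Lemma \ref{apriori}, both $V-g$ and $U-g$ are non-decreasing in $x$ on $(-\infty,0]$ and non-increasing on $[0,\infty)$. For $t>0$ we have $V(t,x)\ge e^{-qt}\E_x[\delta\wedge g(X_t)]>0$. Also $V\le U$, where $U(t,x)$ tends to $0$ as $x\to\infty$ and equals $g(x)$ below the exercise level of the perpetual put \cite{Mordecki}. This gives the description of $\cE$. It also shows that the sections of $\cC$ increase with $t$, and that each is empty or a compact interval containing $0$.

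Write $\underline X_t=\inf_{r\le t}X_r$. We claim that
\begin{equation}\label{stay}
\PP(\underline X_t>-\varepsilon)>0\quad\text{for all }t,\varepsilon>0.
\end{equation}
At an independent exponential time, $\underline X$ and $X-\underline X$ are independent. The latter has the law of the supremum, which is unbounded by (\ref{ass2}). Thus $\PP(\underline X_r>-\varepsilon,X_r>0)>0$ for some $r>0$, and iteration proves (\ref{stay}).

Let $\tau$ be optimal for $U(t,0)$ and let $r>0$. Since $U(r,\cdot)>g$ on some half-line $(-\varepsilon,\infty)$, (\ref{stay}) yields
\[
U(t+r,0)\ge\E[e^{-q\tau}U(r,X_\tau)]>U(t,0).
\]
So $t_*$ exists and is unique. For $t\le t_*$ we have $U\le g+\delta$. The discounted value of the put is a martingale up to the first entry time $\tau$ into $\{U=g\}$, so $M_x(\tau,\sigma)\ge U(t,x)$ for all $\sigma$, and $V=U$. Consequently $\cC$ has a non-empty section exactly when $t\ge t_*$.

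For $t>0$ the function $S\mapsto U(t,\log S)$ is convex and positive, with limits $1$ at zero and $0$ at infinity. Hence $U(t,\cdot)$ is strictly decreasing, and
\[
\Delta_\pm:=-\partial_xU(t_*,0\pm)\in(0,1-\delta].
\]
By convexity and continuity there is $\eta>0$ such that
\begin{equation}\label{slope}
-1+\eta\le\partial_xU\le-\eta\quad\text{a.e. near }(t_*,0).
\end{equation}
Thus $U(t_*+s,x)-g(x)-\delta\le Cs-\eta|x|$ for small $s\ge0$ and $|x|$. As $\cC\subset\{U\ge g+\delta\}$, we obtain $\ell(0)=0$ and $\ell(s)=O(s)$.

The functions $y_\pm$ are right continuous because $\cC$ is closed. Suppose that $t_0>t_*$ and $y:=y_+(t_0-)<x<x'<y_+(t_0)$. For $t\in(t_*,t_0)$, equality holds in (\ref{mean}) at both $(t,x)$ and $(t,x')$, if $T$ is the minimum of $t-t_*$ and the first time the process has fallen by $x-y$. Subtract the two equalities and let $t\uparrow t_0$. With $r=t_0-t_*$ we find
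\[
0=V(t_0,x)-V(t_0,x')\ge e^{-qr}\E\big[U(t_*,x+X_r)-U(t_*,x'+X_r);\underline X_r>y-x\big].
\]
The right-hand side is positive by (\ref{stay}). So $y_+$ is continuous.

Finally, suppose that $I=(y_-(t_0),y_-(t_0-))$ is non-empty. Then $\cA V=0$ on $(t_0-\varepsilon,t_0)\times I$ for small $\varepsilon$, so that, as distributions on $I$,
\[
(L-q)V(t_0,\cdot)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(\delta-\tilde V(t_0-\varepsilon,\cdot)\big).
\]
This limit is non-negative and non-increasing. Each term in (\ref{flat}), with $c=\delta$, is therefore constant on $I$. For the first term this means $q=\psi(1)$. For the last it means $\Pi((-x,\infty))=0$ for $x\in I$, because the $1$-Lipschitz property of $V$ makes $\tilde V$ strictly increasing on $[0,\infty)$. But $\tilde V\le\delta$ on $(-\infty,0]$, so (\ref{flat}) is then at most $-q(1+\delta)$, a contradiction.
\end{proof}

The following consequences will be used repeatedly. Put $W=U-V$.

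\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] The function $\nu$ has a version which is non-increasing in $x$.
\item[(ii)] For $t>t_*$ we have $\mu((t_*,t)\times\R)>0$. If $\sigma_X=0$, then $\mu$ has a density $\mu(t,x)\le\gamma(x)\one_{\cC}(t,x)$, and $\ell(s)>0$ for all $s>0$.
\item[(iii)] $W$ is Lipschitz on $\R^2$, and $0\le W(t_*+s,x)\le Cs^+$. Moreover $\cA W=\mu-n$, where $|n|\le q$ and $n$ vanishes outside $\{t\ge t_*,\ x\le x^*(t_*)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad (i). In the interior of $\cE$, $-\nu$ is given by (\ref{flat}) with $c=0$. The boundary of $\cE$ is a null set, $\nu\ge0$, and $\nu=0$ off $\cE$.

Ad (ii). If the mass were zero, $e^{-qr}V(t-r,X_r)$ would be a supermartingale dominating the put payoff. This would give $\delta=V(t,0)\ge U(t,0)>\delta$. The rest follows because $\gamma$ has no atom when $\sigma_X=0$.

Ad (iii). Use Lemma \ref{apriori} and the fact that $W=0$ for $t\le t_*$. Then subtract (\ref{riesz}) from its analogue for $U$, noting that $\{U=g\}\subset\cE$.
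\end{proof}

\section{Immediate or delayed opening when $X$ has unbounded variation}\label{sec3}

Define $t_\pm=\sup\{t\ge t_*:y_\pm(t)=0\}\in[t_*,\infty]$. We say that $y_\pm$ \emph{waits} if $t_\pm>t_*$.

\begin{theorem}\label{waiting}
Suppose $X$ has unbounded variation. Then $y_+$ waits if and only if $X$ creeps downwards, and $y_-$ waits if and only if $X$ creeps upwards.
\end{theorem}

\begin{proof}
\emph{Creeping implies waiting.} On $\{t\le t_*+s\}$, Lemma \ref{basic} (iii) gives
\[
|\cB_\pm W|\le Cs+C\int\big((r+z)\wedge s\big)\Lambda_\pm(dr,dz),\qquad \cR_\pm\cA W\ge-qR_\pm([0,s]\times[0,\infty)).
\]
Both bounds tend to $0$ with $s$. By (\ref{WH}), uniformly on this set,
\[
d_-\partial_xW\ge-o(1)\quad\text{and}\quad d_+\partial_xW\le o(1).
\]
If $d_->0$, then (\ref{slope}) shows that $\partial_xV<0$ a.e. near $(t_*,0)$. Since $\partial_xV=0$ on $(0,y_+(t))$, the endpoint $y_+$ waits. If $d_+>0$, we similarly get $\partial_xV>-e^x$ a.e. near $(t_*,0)$, and $y_-$ waits.

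\emph{The converse for $y_+$.} Suppose that $d_-=0$, so that $\sigma_X=0$, and that $y_+(t_1)=0$ for some $t_1>t_*$. Fix $t_0\in(t_*,t_1)$. By Lemma \ref{basic} (ii), $y_-(t_0)<0$. The function
\[
Q(x)=\int_{t_0}^{t_1}\cB_-V(t,x)\,dt
\]
is continuous by Lemma \ref{apriori}. We have $\cB_-V=\cR_+\cA V$, and before time $t_1$ the measure $\cA V$ is carried by $\{x\le0\}$. Hence $Q=0$ on $[0,\infty)$.

Let $y_-(t_0)<x<0$ and $t\ge t_0$. Then $V(t,x)-V(t,0)=1-e^x$, whereas Lemma \ref{apriori} (i) gives $V(t-r,x-z)-V(t-r,-z)\le1-e^x$ for all $r,z\ge0$. Therefore
\begin{equation}\label{Qlower}
Q(x)\ge(t_1-t_0)\kappa_-(q,0)(1-e^x).
\end{equation}
For an upper bound, observe that $X$ has negative jumps, since it does not creep downwards. So for some $c>0$ we have $V(u,0)=U(u,0)\ge e^{-qu}\E[g(X_u)]\ge cu$ for small $u$. If $u>0$ and $(u,x+z)\in\cE$ with $z\ge0$, then $z\le|x|$ and $V(u,0)\le g(x+z)\le|x|$. For small $|x|$ this forces $u\le|x|/c$. Dropping $-\mu$ from (\ref{riesz}), we obtain for almost every such $x$
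\[
Q(x)\le(1+q/c)\,|x|\,R_+([0,\infty)\times[0,|x|])=o(|x|).
\]
This contradicts (\ref{Qlower}).

\emph{The converse for $y_-$.} Suppose that $d_+=0$ and $y_-(t_1)=0$ for some $t_1>t_*$. Up to a null set, $\cC\cap\{t<t_1\}$ is a countable union of rectangles $(t_0,t_1)\times(0,y_+(t_0))$. By Lemma \ref{basic} (ii) we can fix one with positive $\mu$-mass. Write $y=y_+(t_0)$ and now put
\[
Q(x)=\int_{t_0}^{t_1}\cB_+V(t,x)\,dt.
\]
This function is continuous. It is non-decreasing on $[0,y]$, because $V=\delta$ on the rectangle and $V$ is non-increasing in $x$.

By (\ref{WH}), $Q=Q_1-Q_2$ a.e., where $Q_1$ and $Q_2$ arise by integrating $\cR_-(\nu_0+\nu)$ and $\cR_-\mu$ over $t\in(t_0,t_1)$. Lemma \ref{basic} (i) shows that $Q_1$ is non-increasing. Also $Q_2=0$ on $(-\infty,0)$, so $Q(0)=Q_1(0-)$. It follows that, a.e. on $(0,y)$,
\[
Q_2=Q_1-Q\le Q_1(0-)-Q(0)=0.
\]
However,
\[
\int_0^yQ_2(x)\,dx=\int\mu\big((t_0-r,t_1-r)\times(-z,y-z)\big)R_-(dr,dz)>0,
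\]
since the integrand is positive near the origin. This contradiction completes the proof.
\end{proof}

The factorisation also gives a finite maturity counterpart of the equation which BvS found for $y^*$.

\begin{proposition}
Suppose $X$ has unbounded variation and $t_+<\infty$. Then for every $t\ge t_+$,
\[
\int e^{-qr}\big(V(t-r,y_+(t)-z)-\delta\big)\Lambda_-(dr,dz)=\delta\,\kappa_-(q,0).
\]
\end{proposition}

\begin{proof}
On $\{x>0\}$ we have $d_-\partial_xV+\cB_-V=-\cR_+\mu\le0$. Equality holds on $\{x>y_+(t)\}$, because $y_+$ is non-decreasing. Hence, for almost every $t>t_+$, the function $\cB_-V(t,\cdot)$ is non-positive on $(0,y_+(t))$ and non-negative on $(y_+(t),\infty)$. It is continuous in $x$, locally uniformly in $t$, and right continuous in $t$. So $\cB_-V(t,y_+(t))=0$ for all $t\ge t_+$, which is the assertion.
\end{proof}

\begin{remark}
If $\sigma_X>0$, then $X$ creeps in both directions. The Black--Scholes rule of \cite{KK}, to cancel at the strike only, therefore survives for a range of maturities beyond $t_*$, whatever the jumps. If $X$ has unbounded variation and $\sigma_X=0$, at most one endpoint waits. Vigon's test decides from the small jumps which one, if either, does so.
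\end{remark}

\section{The rate of opening when $X$ has index $\alpha\in(1,2)$}\label{sec4}

We first need a property of the American put.

\begin{lemma}\label{C1}
Suppose $\liminf_{\xi\to\infty}\operatorname{Re}\Psi(\xi)/\xi>0$. Then $U$ is $C^1$ near $(t_*,0)$, and
\[
\Theta:=\partial_tU(t_*,0)>0,\qquad\Delta:=-\partial_xU(t_*,0)\in(0,1).
\]
\end{lemma}

\begin{proof}
The process has unbounded variation, and $X_r$ has a smooth density $p_r$ which depends continuously on $r>0$ in $L^1$. Let $f$ be $\partial_tU$ or $\partial_xU$, set to zero for $t<t_*/4$. It is bounded, and $\cA f=0$ on $O=\{t>t_*/4,\ x>x^*(t_*/4)\}$. On a compact subset of $O$, Dynkin's formula shows that the mollifications $f_\varepsilon$ satisfy, for small $\eta>0$ and $r>0$,
\[
\big|f_\varepsilon(t,x)-e^{-qr}\E_x[f_\varepsilon(t-r,X_r)]\big|\le2\|f\|_\infty\PP\big(\sup\nolimits_{u\le r}|X_u|\ge\eta\big).
\]
With $t-r$ held fixed, the expectation is continuous in $(t,x)$, uniformly in $\varepsilon$. The error tends to $0$ with $r$. Thus the $f_\varepsilon$ are locally equicontinuous and $U\in C^1(O)$.

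For $f=\partial_tU\ge0$, Dynkin's formula also gives
\[
\Theta\ge e^{-qr}\E\big[f(t_*-r,X_r);\sup\nolimits_{u\le r}|X_u|<\eta\big],\qquad 0<r<t_*/2.
\]
Since $U(\cdot,0)$ is strictly increasing, we can choose $r$ and $\eta$ so that $f(t_*-r,\cdot)>0$ on $[-\eta,\eta]$. The event has positive probability for every L\'evy process of unbounded variation \cite[Proposition 1.1]{AD}. Hence $\Theta>0$. The bounds on $\Delta$ follow from (\ref{slope}).
\end{proof}

For the rest of this section we assume that, for some $\alpha\in(1,2)$ and $\rho\in[1-1/\alpha,1/\alpha]$,
\begin{equation}\label{S}
|\Psi|\text{ is regularly varying at $+\infty$ with index }\alpha,\qquad\lim_{\xi\to+\infty}\arg\Psi(\xi)=\pi\alpha(\tfrac12-\rho).
\end{equation}
Choose $b(s)$ with $s|\Psi(1/b(s))|\to1$ as $s\downarrow0$. Then (\ref{S}) says that $X_s/b(s)$ converges in law to the stable distribution with exponent
\[
\Psi_0(\xi)=|\xi|^\alpha e^{i\pi\alpha(1/2-\rho)\operatorname{sgn}\xi}.
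\]
In particular $\sigma_X=0$, $\operatorname{Re}\Psi$ is comparable to $|\Psi|$ at infinity, and Lemma \ref{C1} applies. Put
\[
\hat\rho=1-\rho,\qquad N(x)=x^2|\Psi(1/x)|,\qquad m(s)=\int\mu(t_*+s,x)\,dx.
\]
At zero, $b$ and $N$ are regularly varying with indices $1/\alpha$ and $2-\alpha$. We refer to \cite[Chapter 1]{BGT} for Potter's bounds, Karamata's theorems and the monotone density theorem.

Two constants $a_*$ and $c_*$ will appear. If $\alpha\rho<1$ and $\alpha\hat\rho<1$, that is, if the limit has two-sided jumps, let $\omega(\xi)=\xi^{-\alpha\rho}(1-\xi)^{-\alpha\hat\rho}$ and define them by
\begin{equation}\label{quantile}
\int_0^{a_*}\omega(\xi)\,d\xi=\Delta\int_0^1\omega(\xi)\,d\xi,\qquad c_*=a_*^{1-\alpha\rho}(1-a_*)^{1-\alpha\hat\rho}.
\end{equation}
For a spectrally negative or spectrally positive limit put, respectively,
\begin{equation}\label{onesided}
(a_*,c_*)=(0,\Delta)\ \text{ if }\alpha\rho=1,\qquad(a_*,c_*)=(1,1-\Delta)\ \text{ if }\alpha\hat\rho=1.
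\end{equation}
Finally, let $G^\lambda f(x)=\int u^\lambda(y-x)f(y)\,dy$ be the resolvent of $X$. The density $u^\lambda$ is bounded and continuous, since $1/(\lambda+\Psi)$ is integrable.

\begin{lemma}\label{estimates}
For small $|x|$ we have $\gamma(x)\le CN(|x|)/|x|$. For bounded $f$ we have $\|(G^\lambda f)'\|_\infty\le\varepsilon_\lambda\|f\|_\infty$, where $\varepsilon_\lambda\to0$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
From $1\wedge z^2\le C\int_0^1(1-\cos\xi z)\,d\xi$ and Karamata's theorem we get, for small $x>0$,
\begin{equation}\label{pruitt}
\int\big(1\wedge(z/x)^2\big)\Pi(dz)\le C|\Psi(1/x)|.
\end{equation}
By (\ref{gamma}), $\gamma(x)\le C+C\int_{|x|}^1\Pi(|z|>y)\,dy$. Another application of Karamata's theorem proves the first claim.

Take the compensated sum of the jumps of size at most $b(r)$ up to time $r$, and divide it by $b(r)$. Let $\chi_r$ be its characteristic function. By (\ref{pruitt}) and Potter's bounds there is $c>0$ such that, uniformly for small $r$,
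\[
|\chi_r(\xi)|\le Ce^{-r\operatorname{Re}\Psi(\xi/b(r))}\le Ce^{-c|\xi|},\qquad|\chi_r'(\xi)|\le C|\xi|\,|\chi_r(\xi)|.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem, the derivative of the corresponding density has $L^1$-norm at most $C(\|\xi\chi_r\|_2+\|(\xi\chi_r)'\|_2)\le C$. Convolution with a probability measure does not increase this norm. So $\|p_r'\|_1\le C/b(r)$ for small $r$, and $\|p_r'\|_1$ is non-increasing in $r$. As $1/\alpha<1$, we may take $\varepsilon_\lambda=\int_0^\infty e^{-\lambda r}\|p_r'\|_1\,dr$.
\end{proof}

The next lemma examines the problem on the scale of the interval itself.

\begin{lemma}\label{inner}
As $s\downarrow0$ outside a Lebesgue null set,
\[
a_s:=\frac{-y_-(t_*+s)}{\ell(s)}\to a_*\quad\text{and}\quad\frac{m(s)}{N(\ell(s))}\to\frac{c_*}{\Gamma(3-\alpha)}.
\]
\end{lemma}

\begin{proof}
Write $t=t_*+s$, $\ell=\ell(s)$ and $y_-=y_-(t)$. By Lemma \ref{basic} (iii), for almost every $s$ and all $\lambda>0$,
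\begin{equation}\label{elliptic}
W(t,\cdot)=G^\lambda\mu(t,\cdot)+G^\lambda f_{\lambda,s},\qquad f_{\lambda,s}=\big((\lambda-q)W-\partial_tW-n\big)(t,\cdot).
\end{equation}
Here $\|f_{\lambda,s}\|_\infty\le C(1+\lambda s)$, with $C$ independent of $\lambda$.

\emph{Step 1: a limiting equation.} The function $\mu^s(\xi)=\ell\,\mu(t,y_-+\ell\xi)/N(\ell)$ vanishes outside $[0,1]$ and has integral $m(s)/N(\ell)$. By Lemma \ref{estimates},
\[
\mu^s(\xi)\le C\frac{N(\ell|\xi-a_s|)}{|\xi-a_s|\,N(\ell)},\qquad0\le\xi\le1.
\]
Potter's bounds show that these functions are uniformly integrable. So every sequence of admissible $s\downarrow0$ has a subsequence along which $a_s\to a\in[0,1]$ and $\mu^s$ converges weakly to a function $\mu^0$ on $[0,1]$ with
\begin{equation}\label{mu0}
0\le\mu^0(\xi)\le C|\xi-a|^{1-\alpha}.
\end{equation}
It suffices to identify $a$ and $m_0=\int\mu^0$.

We use the convention $\hat f(\zeta)=\int e^{-i\zeta\xi}f(\xi)\,d\xi$. The function $\xi\mapsto(G^\lambda\mu(t,\cdot))'(y_-+\ell\xi)$ has Fourier transform
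\[
i\zeta\,\frac{|\Psi(1/\ell)|}{\lambda+\Psi(\zeta/\ell)}\,\hat\mu^s(\zeta)\longrightarrow\frac{i\zeta}{\Psi_0(\zeta)}\,\hat\mu^0(\zeta).
\]
For fixed $\lambda$ and $0<\varepsilon<\min\{2-\alpha,\alpha-1\}$, the left-hand side is bounded by a multiple of $1+|\zeta|^{1-\alpha-\varepsilon}$. This follows from Potter's bounds and $|\lambda+\Psi|\ge\max\{\lambda,|\Psi|\}$. The convergence therefore holds in the sense of tempered distributions. Moreover $i\zeta/\Psi_0(\zeta)=-\hat k(\zeta)$, where
\[
k(\xi)=\frac{\Gamma(2-\alpha)}{\pi}|\xi|^{\alpha-2}\big(\sin(\pi\alpha\hat\rho)\one_{\{\xi>0\}}-\sin(\pi\alpha\rho)\one_{\{\xi<0\}}\big).
\]
To check this, use the reflection formula and the fact that $\xi^{\alpha-2}\one_{\{\xi>0\}}$ has transform $\Gamma(\alpha-1)(i\zeta)^{1-\alpha}$.

On the interval $W=U-g-\delta$, so $\partial_xW(t,y_-+\ell\xi)\to\one_{\{\xi<a\}}-\Delta$ boundedly a.e. on $(0,1)$. Differentiate (\ref{elliptic}) and pass to the limit. By Lemma \ref{estimates} the last term contributes at most $C\varepsilon_\lambda$. Letting $\lambda\to\infty$ we conclude that
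\begin{equation}\label{abel}
\int_0^1k(\xi-\eta)\mu^0(\eta)\,d\eta=\Delta-\one_{\{\xi<a\}}\quad\text{for a.e. }\xi\in(0,1).
\end{equation}

\emph{Step 2: two-sided limits.} Equation (\ref{abel}) is a generalised Abel equation, and we use the classical contour argument for such equations (cf. \cite[\S30]{SKM}). For $\eta\in(0,1)$ and $j\in\{0,1\}$ consider
\[
F(z)=z^{j-\alpha\rho}(z-\eta)^{\alpha-2}(z-1)^{-\alpha\hat\rho}
\]
in the upper half-plane, with arguments in $(0,\pi)$. Its singularities are integrable, and $F(z)\sim z^{j-2}$ at infinity. By Cauchy's theorem, $\int_{-R}^RF(\xi+i0)\,d\xi\to-i\pi j$ as $R\to\infty$. The imaginary part of $F(\xi+i0)$ vanishes outside $[0,1]$, and equals $-\pi k(\xi-\eta)\xi^j\omega(\xi)/\Gamma(2-\alpha)$ inside. Hence
\[
\int_0^1k(\xi-\eta)\xi^j\omega(\xi)\,d\xi=j\,\Gamma(2-\alpha).
\]
Integrate (\ref{abel}) against $\xi^j\omega(\xi)$. Fubini's theorem applies, even if $a\in\{0,1\}$, because (\ref{mu0}) gives $(|k|*\mu^0)(\xi)\le C(1+|\log|\xi-a||)$. We obtain
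\[
\int_0^1(\Delta-\one_{\{\xi<a\}})\xi^j\omega(\xi)\,d\xi=j\,\Gamma(2-\alpha)m_0,\qquad j=0,1.
\]
For $j=0$ this says that $a=a_*$. Now note that
\[
\big((2-\alpha)\xi-(1-\alpha\rho)\big)\omega(\xi)=-\frac{d}{d\xi}\big[\xi^{1-\alpha\rho}(1-\xi)^{1-\alpha\hat\rho}\big].
\]
Combining the two equations accordingly gives $c_*=(2-\alpha)\Gamma(2-\alpha)m_0$, as required.

\emph{Step 3: one-sided limits.} If $\alpha\rho=1$, then $k(\xi)=\xi^{\alpha-2}\one_{\{\xi>0\}}/\Gamma(\alpha-1)\ge0$. Since $\Delta<1$, (\ref{abel}) forces $a=0$. Integrating (\ref{abel}) against $(1-\xi)^{1-\alpha}$ gives $\Gamma(2-\alpha)m_0=\Delta/(2-\alpha)$. If $\alpha\hat\rho=1$, then $k\le0$ and so $a=1$. Integrating against $\xi^{1-\alpha}$ gives $\Gamma(2-\alpha)m_0=(1-\Delta)/(2-\alpha)$.
\end{proof}

Next we turn to the much larger scale $b(s)$.

\begin{lemma}\label{outer}
As $s\downarrow0$,
\[
\int_0^sm(r)\,dr\sim\frac{\Theta\,\alpha\sin(\pi/\alpha)}{\sin(\pi\rho)\,\Gamma(2+1/\alpha)}\,s\,b(s).
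\]
\end{lemma}

\begin{proof}
Take Laplace transforms in time in $\cA W=\mu-n$, recalling that $W(t_*,\cdot)=0$, and apply $G^{\lambda+q}$. Both sides of the resulting identity are continuous in $x$. At $x=0$ it reads
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda s}\big(U(t_*+s,0)-\delta\big)\,ds=\int_0^\infty e^{-\lambda s}\int u^{\lambda+q}(y)(\mu-n)(t_*+s,y)\,dy\,ds.
\end{equation}
Let $\lambda\to\infty$. The left-hand side is asymptotic to $\Theta\lambda^{-2}$. Since $x^*(t_*)<0$, the contribution of $n$ is at most
\[
\frac q\lambda\int_0^\infty e^{-\lambda r}\PP(X_r\le x^*(t_*))\,dr=o(\lambda^{-2}).
\]
Put $s_\lambda=\lambda^{-1}\log^2\lambda$. The contribution of $\mu$ from $s>s_\lambda$ is smaller than any power of $1/\lambda$, because $\int u^{\lambda+q}\gamma\le\int u^q\gamma<\infty$. For $s\le s_\lambda$, Theorem \ref{structure} shows that $\mu(t_*+s,\cdot)$ is supported in $\{|y|\le Cs_\lambda\}$.

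We claim that $u^{\lambda+q}$ is asymptotically constant on this set. By Fourier inversion, Potter's bounds and dominated convergence,
\begin{equation}\label{u0}
\lambda b(1/\lambda)u^{\lambda+q}(0)\to\frac1\pi\operatorname{Re}\int_0^\infty\frac{d\xi}{1+\Psi_0(\xi)}=\frac{\sin(\pi\rho)}{\alpha\sin(\pi/\alpha)}.
\end{equation}
In particular $u^{\lambda+q}(0)=\lambda^{-(\alpha-1)/\alpha+o(1)}$. For small $\varepsilon>0$, uniformly in $\lambda\ge1$,
\[
|u^{\lambda+q}(y)-u^{\lambda+q}(0)|\le C\int\frac{1\wedge|\xi y|}{|\xi|^{\alpha-\varepsilon}}\,d\xi\le C|y|^{\alpha-1-\varepsilon}.
\]
Choose $\varepsilon$ with $\alpha-1-\varepsilon>(\alpha-1)/\alpha$. Then $u^{\lambda+q}(y)/u^{\lambda+q}(0)\to1$ uniformly for $|y|\le Cs_\lambda$, as claimed.

Since $m$ is bounded on $[0,1]$, (\ref{laplace}) and (\ref{u0}) now yield
\[
\int_0^1e^{-\lambda s}m(s)\,ds\sim\frac{\Theta\,\alpha\sin(\pi/\alpha)}{\sin(\pi\rho)}\,\frac{b(1/\lambda)}{\lambda}.
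\]
Karamata's Tauberian theorem finishes the proof.
\end{proof}

Matching the two scales gives our main result.

\begin{theorem}\label{main}
Assume (\ref{S}), and let $a_*$ and $c_*$ be given by (\ref{quantile}) or (\ref{onesided}). As $s\downarrow0$,
\[
\frac{y_-(t_*+s)}{\ell(s)}\to-a_*,\qquad\frac{y_+(t_*+s)}{\ell(s)}\to1-a_*,\qquad\ell(s)^2\,|\Psi(1/\ell(s))|\sim A\,b(s),
\]
where
\[
A=\frac{\Theta}{c_*}\cdot\frac{\alpha\sin(\pi/\alpha)\,\Gamma(3-\alpha)}{\sin(\pi\rho)\,\Gamma(1+1/\alpha)}.
\]
Thus $\ell$ is regularly varying at zero with index $1/(\alpha(2-\alpha))$. If moreover $|\Psi(\xi)|\sim c\,\xi^\alpha$ as $\xi\to\infty$, then
\[
\ell(s)\sim\big(A\,c^{1/\alpha-1}\big)^{1/(2-\alpha)}\,s^{1/(\alpha(2-\alpha))}.
\]
\end{theorem}

\begin{proof}
The first two limits follow from Lemma \ref{inner}, where the null set can be removed because $y_\pm$ are continuous. As $N$ has positive index, it is asymptotic at zero to an increasing function $N_0$. Lemmas \ref{inner} and \ref{outer} give
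\[
\int_0^sN_0(\ell(r))\,dr\sim\frac{A}{1+1/\alpha}\,s\,b(s).
\]
The integrand is monotone, so the monotone density theorem yields $N(\ell(s))\sim A\,b(s)$. The remaining claims follow by asymptotic inversion of $N$.
\end{proof}

\begin{remark}
The set on which the American put is worth more than the cost of cancelling, $\{x:U(t_*+s,x)\ge g(x)+\delta\}$, has length of order $s$. Since $\alpha(2-\alpha)<1$, the minimiser cancels on only a vanishing fraction of it. The exponent tends to $1$ as $\alpha\downarrow1$ and to infinity as $\alpha\uparrow2$. It thus links the linear opening of the next section to the waiting time of the Gaussian case.
\end{remark}

\section{Linear opening}\label{sec5}

At index one the two scales coincide. Assume first that
\begin{equation}\label{Cau}
\lim_{\xi\to+\infty}\Psi(\xi)/\xi=c-i\beta\quad\text{for some }c>0,\ \beta\in\R.
\end{equation}
Let $Z$ be the Cauchy process with exponent $c|\xi|-i\beta\xi$. Lemma \ref{C1} applies, and we put
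\[
\phi(s,x)=\Theta s-\Delta x^+-(1-\Delta)x^-.
\]
Consider the scale invariant optimal stopping problem
\begin{equation}\label{limitproblem}
w(s,x)=\sup_{T\le s}\E\big[\phi(s-T,x+Z_T)^+\big],\qquad s\ge0,
\end{equation}
and set $w=0$ for $s<0$.

\begin{theorem}\label{cauchy}
Under (\ref{Cau}) we have $\{x:w(1,x)=\phi(1,x)\}=[-v_-,v_+]$ with $v_\pm\in(0,\infty)$, and $y_\pm(t_*+s)\sim\pm v_\pm s$ as $s\downarrow0$.
\end{theorem}

\begin{proof}
The functions $W_\varepsilon(s,x)=W(t_*+\varepsilon s,\varepsilon x)/\varepsilon$ are uniformly Lipschitz and lie between $0$ and $Cs^+$. The same rescaling of $U-g-\delta$ converges locally uniformly to $\phi$. Let $\bar w$ be a locally uniform limit of $W_\varepsilon$ along a sequence $\varepsilon\downarrow0$. Then
\[
\bar w\ge\phi^+,\qquad\bar w(s,0)=\Theta s^+,\qquad-\Delta\le\partial_x\bar w\le1-\Delta.
\]
The generators of $X_{\varepsilon\,\cdot}/\varepsilon$ converge to the generator $L_0$ of $Z$ \cite[Theorem 8.7]{Sato}, and the support of $n$ recedes to $-\infty$ under the rescaling. Mollifying and passing to the limit in Lemma \ref{basic} (iii), we find $(\partial_s-L_0)\bar w\ge0$, with equality on $\{\bar w>\phi\}$.

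So $\bar w(s-r,x+Z_r)$ is a supermartingale. It is a martingale up to the entry time into $\{\bar w\le\phi+\eta\}$ for every $\eta>0$, and by quasi-left continuity also for $\eta=0$. This identifies $\bar w$ with $w$, so $W_\varepsilon\to w$. The function $w$ is homogeneous of degree one. Together with the displayed properties this gives
\[
\{w=\phi\}=\{s\ge0,\ -v_-s\le x\le v_+s\},\qquad v_\pm\in[0,\infty).
\]

Let $v$ be a limit point of $y_+(t_*+\varepsilon)/\varepsilon$. Then $w(1,v)=\phi(1,v)$, so $v\le v_+$. Since $y_+$ is monotone, $(\partial_s-L_0)w=0$ on $\{s<1,\ x>v\}$. Suppose $v<v_+$. The non-negative function $D=\partial_xw+\Delta$ vanishes on the non-empty open set $\{s<1,\ v<x<v_+s\}$. Differentiating the equation there gives $\int D(s,x+z)z^{-2}\,dz=0$. Then $w(s,\cdot)$ has slope $-\Delta$ on the whole line for some $s$, although it is bounded. Hence $v=v_+$. For $y_-$, use $1-\Delta-\partial_xw$ in place of $D$.

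It remains to prove that $v_\pm>0$. They cannot both vanish: $Z$ does not hit points, so the martingale property would give $w(s,x)=0$ for $x\ne0$, contradicting continuity. Suppose that $v_+=0<v_-$. Apply (\ref{WH}) to the process $Z$, for which $d_\pm=0$, and to the function $e^{-qs}w$. In terms of the ladder quantities of $Z$, we find that the continuous function
\[
B(s,x)=\kappa_-(0,0)w(s,x)+\int\big(w(s,x)-w(s-r,x-z)\big)\Lambda_-(dr,dz)
\]
is non-negative and vanishes for $x\ge0$. On $(-v_-s,0)$ the slope of $w(s,\cdot)$ takes its largest value $1-\Delta$, and $w=0$ at negative times. For $x$ in this interval and small $s>0$ we thus get
\[
B(s,x)=B(s,x)-B(s,0)\le(1-\Delta)\,x\,\Lambda_-(r>s)<0,
\]
a contradiction. The case $v_-=0<v_+$ is symmetric.
\end{proof}

Now suppose that $X$ has bounded variation, with drift $\dr\in\R$. Recall that $\Delta_\pm=-\partial_xU(t_*,0\pm)\in(0,1)$, and put
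\[
J_*=\int\big(U(t_*,z)-\delta\big)\Pi(dz)-q\delta.
\]

\begin{theorem}\label{bv}
Suppose $X$ has bounded variation.
\begin{itemize}
\item[(i)] If $J_*<0$, then $y_+$ waits. If $J_*>0$, then $\displaystyle\lim_{s\downarrow0}\frac{y_+(t_*+s)}{s}=\frac{J_*}{\Delta_+}-\dr$.
\item[(ii)] If $J_*<\dr$, then $y_-$ waits. If $J_*>\dr$, then $\displaystyle\lim_{s\downarrow0}\frac{-y_-(t_*+s)}{s}=\frac{J_*-\dr}{1-\Delta_-}+\dr$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $J(t,x)=\int(V(t,x+z)-V(t,x))\Pi(dz)-qV(t,x)$ is continuous, and $J(t_*,0)=J_*$. We have $\cA V=\partial_tV-\dr\,\partial_xV-J$. Consider the line segments
\[
r\mapsto(t_*+r,\ x+\dr(s-r)),\qquad0\le r\le s,
\]
near $(t_*,0)$. By (\ref{riesz}), the derivative of $V$ along such a segment is at most $J$, and equals $J$ off $\cC$. This holds first for almost every segment, and then for all of them by continuity.

Ad (i). In the interior of $\cC\cap\{x>0\}$ the derivative is $0$. If $J_*<0$, this interior cannot come close to $(t_*,0)$, so $y_+$ waits.

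Let $J_*>0$ and put $v=J_*/\Delta_+-\dr$, so that $v>-\dr$. For $x=y_+(t_*+s)=O(s)$ we get
\[
\delta\le U(t_*,x+\dr s)+J_*s+o(s).
\]
Hence either $x+\dr s\le0$ or $\Delta_+(x+\dr s)\le J_*s+o(s)$. In both cases $x\le vs+o(s)$. This shows that $v\ge0$ and settles the case $v=0$.

Otherwise take $\max\{0,-\dr\}<v'<v$ and $x=v's$. The segment then lies in $\{x>0\}$. For small $s$ it must meet $\cC$, since otherwise
\[
V(t_*+s,x)=\delta+\Delta_+(v-v')s+o(s)>\delta.
\]
It cannot leave $\cC$ afterwards, because $V\le\delta$ and the derivative off $\cC$ is positive. So $y_+(t_*+s)\ge v's$.

Ad (ii). On $\{x\le0\}$ we have $\tilde V\le\delta$, with equality exactly on $\cC$. Along the segments the derivative of $\tilde V$ is at most $J-\dr e^x$, with equality off $\cC$. Also $\tilde V(t_*,x)=\delta-(1-\Delta_-)|x|+o(|x|)$ as $x\uparrow0$. After reflecting $x$, the proof of (i) applies with $(J_*,\Delta_+,\dr)$ replaced by $(J_*-\dr,1-\Delta_-,-\dr)$.
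\end{proof}

\begin{remark}
Theorem \ref{waiting} is false for bounded variation. Put $j_\pm=\int(e^z-1)^\pm\Pi(dz)$, so that $\dr=\psi(1)+j_--j_+$, and suppose that $\psi(1)<j_+<\psi(1)+j_-$. Then $\dr>0$, so $X$ creeps upwards. As $\delta\downarrow0$ we have $t_*\to0$, and dominated convergence gives $J_*\to j_->\dr$. For small penalties $y_-$ therefore leaves the strike at once, at a speed greater than $\dr$.
\end{remark}

\section{Tempered stable case}\label{sec6}

We close with a family, widely used in finance under the name CGMY, in which all the regimes occur. Let
\[
\Pi(dz)=c_0|z|^{-1-\alpha}\big(e^{-\lambda_+z}\one_{\{z>0\}}+e^{-\lambda_-|z|}\one_{\{z<0\}}\big)\,dz,
\]
where $c_0>0$, $\lambda_+>1$, $\lambda_->0$ and $\alpha\in[0,2)$. Choose the drift so that (\ref{ass1}) holds.

\begin{proposition}
For this process the minimiser's region behaves as follows.
\begin{itemize}
\item[(i)] If $\sigma_X>0$, it equals $\{0\}$ for a non-degenerate interval of maturities starting at $t_*$.
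\item[(ii)] If $\sigma_X=0$ and $\alpha\in(1,2)$, let $a_*$ be the $\Delta$-quantile of the beta distribution with both parameters equal to $1-\alpha/2$, and let $c=2c_0\Gamma(-\alpha)|\cos(\pi\alpha/2)|$. Then $y_-(t_*+s)\sim-a_*\ell(s)$ and
\[
\ell(s)\sim\left(\frac{\Theta\,\alpha\sin(\pi/\alpha)\,\Gamma(3-\alpha)\,c^{1/\alpha-1}}{\Gamma(1+1/\alpha)\,(a_*(1-a_*))^{1-\alpha/2}}\right)^{1/(2-\alpha)}s^{1/(\alpha(2-\alpha))}.
\]
\item[(iii)] If $\sigma_X=0$ and $\alpha=1$, both endpoints move linearly as in Theorem \ref{cauchy}, with $c=\pi c_0$.
\item[(iv)] If $\sigma_X=0$ and $\alpha<1$, Theorem \ref{bv} applies.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Theorem \ref{waiting}, and in (iv) the process has bounded variation. For $\alpha\ge1$, $\Pi$ differs from $c_0|z|^{-1-\alpha}dz$ by a signed measure which integrates $1\wedge|z|$. Hence $\Psi(\xi)=c|\xi|^\alpha-i\beta\xi+o(|\xi|)$ for some $\beta$. Parts (ii) and (iii) now follow from Theorem \ref{main} with $\rho=1/2$ and from Theorem \ref{cauchy}.
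\end{proof}

Finally, remove the positive jumps in (ii) and keep $0\le\psi(1)\le q$. This returns us to the spectrally negative setting of Theorem \ref{perpetual}. Now $\rho=1/\alpha$ and $c=c_0\Gamma(-\alpha)$. The endpoint $y_-$ waits by Theorem \ref{waiting}, and Theorem \ref{main} gives
\[
y_+(t_*+s)\sim\left(\frac{\Theta\,\alpha\,\Gamma(3-\alpha)\,c^{1/\alpha-1}}{\Delta\,\Gamma(1+1/\alpha)}\right)^{1/(2-\alpha)}s^{1/(\alpha(2-\alpha))},\qquad s\downarrow0.
\]

\begin{thebibliography}{99}

\bibitem{AMS} Aspirot, L., Mordecki, E. and Sosa, A. (2024) Dynkin games for L\'evy processes. \textit{arXiv:2410.23509}.

\bibitem{AD} Aurzada, F. and Dereich, S. (2009) Small deviations of general L\'evy processes. \textit{Ann. Probab.} \textbf{37}, 2066--2092.

\bibitem{BFR} Barrios, B., Figalli, A. and Ros-Oton, X. (2018) Free boundary regularity in the parabolic fractional obstacle problem. \textit{Comm. Pure Appl. Math.} \textbf{71}, 2129--2159.

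\bibitem{BK} Baurdoux, E.J. and Kyprianou, A.E. (2008) The McKean stochastic game driven by a spectrally negative L\'evy process. \textit{Electron. J. Probab.} \textbf{13}, 173--197.

\bibitem{BvS} Baurdoux, E.J. and van Schaik, K. (2011) Further calculations for the McKean stochastic game for a spectrally negative L\'evy process: from a point to an interval. \textit{J. Appl. Probab.} \textbf{48}, 200--216.

\bibitem{Bertoin} Bertoin, J. (1996) L\'evy Processes. \textit{Cambridge University Press}.

\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987) Regular Variation. \textit{Cambridge University Press}.

\bibitem{BL} Boyarchenko, S.I. and Levendorski\u{\i}, S.Z. (2002) Non-Gaussian Merton--Black--Scholes Theory. \textit{World Scientific}.

\bibitem{DeA} De Angelis, T. (2022) Stopping spikes, continuation bays and other features of optimal stopping with finite-time horizon. \textit{arXiv:2009.01276}.

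\bibitem{EP} Ekstr\"om, E. and Peskir, G. (2008) Optimal stopping games for Markov processes. \textit{SIAM J. Control Optim.} \textbf{47}, 684--702.

\bibitem{Kifer} Kifer, Y. (2000) Game options. \textit{Finance Stoch.} \textbf{4}, 443--463.

\bibitem{KK} K\"uhn, C. and Kyprianou, A.E. (2007) Callable puts as composite exotic options. \textit{Math. Finance} \textbf{17}, 487--502.

\bibitem{K04} Kyprianou, A.E. (2004) Some calculations for Israeli options. \textit{Finance Stoch.} \textbf{8}, 73--86.

\bibitem{K06} Kyprianou, A.E. (2006) Introductory Lectures on Fluctuations of L\'evy Processes with Applications. \textit{Springer}.

\bibitem{LM08} Lamberton, D. and Mikou, M. (2008) The critical price for the American put in an exponential L\'evy model. \textit{Finance Stoch.} \textbf{12}, 561--581.

\bibitem{LM13} Lamberton, D. and Mikou, M. (2013) Exercise boundary of the American put near maturity in an exponential L\'evy model. \textit{Finance Stoch.} \textbf{17}, 355--394. Numbering as in arXiv:1105.0284.

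\bibitem{Mordecki} Mordecki, E. (2002) Optimal stopping and perpetual options for L\'evy processes. \textit{Finance Stoch.} \textbf{6}, 473--493.

\bibitem{SKM} Samko, S.G., Kilbas, A.A. and Marichev, O.I. (1993) Fractional Integrals and Derivatives: Theory and Applications. \textit{Gordon and Breach}.

\bibitem{Sato} Sato, K. (1999) L\'evy Processes and Infinitely Divisible Distributions. \textit{Cambridge University Press}.

\bibitem{Vigon} Vigon, V. (2002) Votre L\'evy rampe-t-il? \textit{J. London Math. Soc.} \textbf{65}, 243--256.

\end{thebibliography}
\end{document}
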